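# Sublinear Parallel Time for Bipartite Matching with Binary Weights, with Applications to High Multiplicity Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the parallel complexity of two high multiplicity scheduling problems, the weighted model with identical processing requirements and the unweighted model with variable processing requirements. Both lead to maximum weight bipartite matching with weights written in binary. Let $\nu$ be the size of the smaller side of the graph. We give a deterministic procedure that deletes at most $\varepsilon\nu$ vertices and finds an *exactly* optimal matching of the rest in parallel time $\tilde O(\varepsilon^{-5})$. From it we obtain a maximum weight matching of the whole graph in parallel time $\tilde O(\nu^{5/6})$. The number of processors is polynomial, and the time depends only polylogarithmically on the number of bits of the weights. For both scheduling problems we find an optimal schedule of $N$ jobs in time $\tilde O(N^{5/6})$, with a number of processors polynomial in $N$ and the input length. For binary multiplicities and fixed $\varepsilon$, we find in NC a schedule that is optimal after the multiplicities are changed by at most $\varepsilon N$ in total. No denseness condition is needed.

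**Mathematics Subject Classification.** 68W10, 68W25, 90B35, 90C27.

**Keywords and phrases.** Parallel algorithms, assignment problem, weighted matching, high multiplicity scheduling.

## 1. Introduction

An instance of high multiplicity scheduling lists types of jobs, together with the number of jobs of each type. Granot, Skorin-Kapov and Tamir [9] gave polynomial time algorithms for minimizing total weighted completion time in two such models, the *weighted model with identical processing requirements* and the *unweighted model with variable processing requirements*. Serna and Xhafa [18] studied both models in the parallel setting. Using smooth quadratic programs, they presented NC approximation schemes for *dense* instances, whose weights and times are bounded by constants and whose optimum is quadratic in the number of jobs. They asked what can be done without denseness.

Once the numbers are unrestricted, one meets a basic problem of parallel computation. With one job of each type and room for one job on each machine, either model is the assignment problem with weights in binary. For weights in unary, weighted matching is in RNC [13, 15], and bipartite matching has recently been placed in NC [2]. For weights in binary, the problem is known to be hard for the comparator circuit class CC, and is not known to be in RNC or to be P-complete (see [3, 10]).

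The fast parallel algorithms for the assignment problem pay for every bit of the weights. For a graph with $n$ vertices, $e$ edges and largest weight $W$, the algorithms of [8] and [7] take time $n^{2/3}\log W$ and $\sqrt e\,\log W$, up to polylogarithmic factors. Scaling with a parallel matching subroutine takes about $\log W$ rounds [16]. None of these bounds is sublinear when the weights have $n$ bits. The Hungarian method avoids the factor $\log W$, but performs linearly many shortest path computations one after another. We know of no earlier bound of the form $O(n^{1-c})$, $c>0$, that uses polynomially many processors and allows weights of polynomial length.

We prove such a bound, with exponent $5/6$. It follows from an approximation procedure whose error is measured in vertices. The procedure gives up an $\varepsilon$ fraction of the vertices and solves the rest exactly, with a dual certificate. For fixed $\varepsilon$ it is an NC algorithm. Rounding the weights does not achieve this, since different parts of an optimal matching may be decided at polynomially many different scales.

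In scheduling terms, we keep the weights, times and capacities, and change the multiplicities slightly. This notion of approximation applies to all instances of the two models, and on dense instances it also gives a schedule of near optimal cost. We do not decide whether the exact assignment problem is in NC, and our processor bounds are polynomials of high degree.

Several ingredients come from earlier work. We use the unfolded graph of Kao, Lam, Sung and Ting [12]. Here it has exponential size, and we run on it, implicitly, an iteration of the matrix scaling type (*cf.* [14]). Cutting the result at a common level is in the spirit of the rounding of fractional stable matchings by Teo and Sethuraman [19]. We compare dual solutions as in the decomposition lemma of Demange and Gale [4]. We measure progress by counting short walks, which recalls the elimination of short cycles by Fenner, Gurjar and Thierauf [6].

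Section 2 contains the definitions and the known results that we use. Section 3 gives the matching procedure, and Section 4 applies it to the two scheduling models. Some open questions close the paper.

## 2. Preliminaries and definitions

All algorithms are deterministic PRAM algorithms, with numbers written in binary. Let $L$ be the input length. Unless stated otherwise, the number of processors is polynomial in $L$ and in the parameters appearing in the time bound, such as $1/\varepsilon$. The notation $\tilde O$ hides factors polylogarithmic in the same quantities. Arithmetic, sorting, prefix sums and shortest paths take time $\tilde O(1)$.

An *instance* is an integer matrix $w$ with rows $A$ and columns $B$. We call the elements of $V=A\cup B$ vertices, and write $w_{ab}=w_{ba}$. We put
$$n=|V|,\qquad \nu=\min(|A|,|B|),\qquad W=\max\Bigl(1,\max_{a,b}w_{ab}\Bigr).$$
The graph $H(w)$ consists of the pairs with $w_{ab}\ge0$. A vertex is *settled* if all entries in its row or column are at most $0$.

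**Definition 2.1** (covers and defect). *A cover is an integer vector $y\ge0$ on $V$ with $y_a+y_b\ge w_{ab}$ for all $a\in A$, $b\in B$. A matching is tight for $y$ if equality holds on all its pairs. The defect $\operatorname{def}_w(y)$ is the minimum, over tight matchings, of the number of exposed vertices $v$ with $y_v>0$.*

By weak duality, a tight matching has maximum weight once the exposed vertices with $y_v>0$ are deleted. A cover is *minimal* if no coordinate can be lowered, that is, if $y_v=\max(0,\max_u(w_{uv}-y_u))$ for all $v$. Passing to a smaller cover never increases the defect, because a vertex covered by a tight matching cannot be lowered.

We use the following known results.

**Theorem 2.2** (Egerváry; see [17]). *For any real matrix $w$ there are a matching $M$ and a real vector $z\ge0$ such that $z_a+z_b\ge w_{ab}$ for all $a,b$, with equality on $M$, and $z_v=0$ for every exposed vertex $v$.*

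**Theorem 2.3** [2]. *A maximum cardinality matching of a bipartite graph can be found in NC.*

Consequently, a tight matching attaining the defect of a given cover can be found in NC. Find one tight matching covering as many positive rows as possible, and another covering as many positive columns as possible. Then combine them along the components of their union, as in the Mendelsohn–Dulmage theorem [17].

**Lemma 2.4** (Hungarian step; see [5, 17]). *From a cover of positive defect and a matching attaining it, one shortest path computation produces a cover and a tight matching with fewer exposed positive vertices.*

The last tool is a ball growing argument of Chang and Ghaffari [1]. We include its proof for our parameters.

**Lemma 2.5.** *Let $c=1/4000$. Given a graph on $n$ vertices and an integer $\kappa\ge1$, we can find in time $\tilde O(1)$ one of the following:*

(a) *a partition $V_1,X,V_2$ of the vertices with no edge between $V_1$ and $V_2$, with $|X|\le n/\kappa$ and $|V_1|,|V_2|\le(1-c)n$;*

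(b) *a ball of radius $\kappa(\lceil\log_2n\rceil+1)$ containing more than $(1-c)n$ vertices.*

*Proof.* Let $\mathcal B(U,\rho)$ be the set of vertices within distance $\rho$ of $U$. Start with $U=V$ and $\rho=0$, and maintain $|\mathcal B(U,\rho)|\ge cn$.

If $|\mathcal B(U,\rho+\kappa)|\le(1-c)n$, the smallest of the layers at distances $\rho+1,\dots,\rho+\kappa$ gives (a). Otherwise, if $|U|=1$, we have (b). Otherwise split $U$ into halves. One half $U'$ satisfies $|\mathcal B(U',\rho+\kappa)|\ge(1-c)n/2\ge cn$, and we continue with $U'$ and $\rho+\kappa$. □

## 3. Solving weighted matching on all but a few vertices

We prove the following theorem.

**Theorem 3.1.** *Given an instance and $0<\varepsilon\le1$, we can find in time $\tilde O(\varepsilon^{-5})$ a cover $y$ and a tight matching that exposes at most $\varepsilon\nu$ vertices with $y_v>0$.*

Taking $\varepsilon=1/\lceil\nu^{1/6}\rceil$ and applying Lemma 2.4 at most $\varepsilon\nu$ times gives the exact result.

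**Corollary 3.2.** *A maximum weight matching of a bipartite graph with binary integer weights can be found in time $\tilde O(\nu^{5/6})$ with polynomially many processors.*

We first treat square non-negative matrices, and return to the general case in Section 3.5.

**Theorem 3.3.** *Given a non-negative instance with $|A|=|B|$ and $0<\varepsilon\le1$, we can find in time $\tilde O(\varepsilon^{-5})$ a cover and a tight matching that exposes at most $\varepsilon n$ vertices.*

The algorithm repeatedly commits to larger lower bounds on the coordinates of the cover. The proof has four steps.

1. The errors caused by successive commitments add up (Sect. 3.1).
2. We can compute a cover such that either its row part or its column part can be adopted at a small error. Choosing between them performs polynomially many binary searches at once (Sect. 3.2).
3. If most pairs of vertices are close in $H(w)$, suitable searches either settle most vertices or destroy many short walks (Sect. 3.3).
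4. Otherwise $H(w)$ has a small separator, and we recurse (Sect. 3.4).

### 3.1. Reducing an instance

For an integer vector $r\ge0$ on $V$, let $w-r$ be the instance with entries $w_{ab}-r_a-r_b$. Its covers are the vectors $y-r$, where $y\ge r$ is a cover of $w$, and the tight pairs are the same. Define
$$\operatorname{loss}_w(r)=\min\{\operatorname{def}_w(y): y\text{ is a cover and }y\ge r\}.$$
Let $\operatorname{gap}(w)$ be the least number of exposed vertices, positive or not, over all covers and tight matchings.

**Lemma 3.4.** *For every integer vector $r\ge0$:*

(a) $\operatorname{gap}(w-r)\le\operatorname{gap}(w)+2\operatorname{loss}_w(r)$;

(b) $\operatorname{def}_w(r+y')\le\operatorname{loss}_w(r)+2\operatorname{def}_{w-r}(y')$ *for every cover $y'$ of $w-r$.*

*Proof.* For $U\subseteq V$, let $d_U(y)$ be the minimum, over tight matchings, of the number of exposed vertices that lie in $U$ or have $y_v>0$. We claim that any two covers of an instance satisfy
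$$d_U(y')\le d_U(y)+2d_\emptyset(y').\tag{1}$$

Let $M$ attain $d_U(y)$ and let $M'$ attain $d_\emptyset(y')$. We build a matching tight for $y'$ by treating each component $C$ of $(V,M\cup M')$ separately.

If $C$ contains a vertex counted in $d_\emptyset(y')$, use $M'$, which exposes at most two vertices of $C$. Otherwise, if $C$ contains a vertex counted in $d_U(y)$, again use $M'$. Since $M$ exposes a vertex of $C$, the matching $M'$ exposes at most one.

In the remaining case,
$$w(M\cap C)=y(C)\ge w(M'\cap C)=y'(C)\ge w(M\cap C).$$
Thus $M\cap C$ is tight for $y'$, and $y'$ vanishes on the vertices of $C$ that it exposes. These vertices are outside $U$, so we use $M$ at no cost. This proves (1).

For (a), apply (1) with $U=V$, a cover $y$ attaining the gap, and a cover $y'$ attaining the loss. For (b), apply it in $w-r$ with $U=\{v:r_v>0\}$, noting that there $d_U(y-r)=\operatorname{def}_w(y)$. □

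### 3.2. Splitting the set of covers

**Proposition 3.5.** *Given an instance and $0<\eta\le1$, we can find in time $\tilde O(\eta^{-2})$ a minimal cover $q$ with the following property. There exist covers $y^A,y^B$, each of defect at most $\eta\nu$, such that*
$$y^A\ge q\ge y^B\ \text{ on }A,\qquad y^B\ge q\ge y^A\ \text{ on }B.$$

The covers $y^A$ and $y^B$ are used only in the analysis.

*Proof.* Put $\lambda=\lceil\log_2n\rceil$ and $R=\lceil9+3(\lambda+9)/\eta\rceil$. A *profile* $\phi$ assigns to each vertex $v$ a non-increasing function $\phi_v:\{1,2,\dots\}\to[0,R+\lambda]$ that vanishes beyond $W$. Note that $R+\lambda\le2R$. Define
$$(\mathcal L\phi)_v(t)=\ln\Bigl(1+\sum_{u:\,w_{uv}\ge t}e^{\,R-\phi_u(w_{uv}+1-t)}\Bigr).$$
The operator $\mathcal L$ maps profiles to profiles and does not increase distances in the maximum norm.

*Computing a profile.* We first find a profile with
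$$\|\phi-\mathcal L\phi\|_\infty\le1/R.\tag{2}$$
Let $\gamma=1/(8R^2)$ and $\zeta=\gamma/(8R)$. Start from $\phi=0$. Repeatedly replace $\phi$ by a profile that approximates $(1-\gamma)\mathcal L\phi$ from below within $\zeta$ and whose values are multiples of $\zeta/2$.

Each $\phi_v$ is then a step function with $O(R^4)$ pieces, which we store by their endpoints. Each $(\mathcal L\phi)_v$ has $O(nR^4)$ pieces. We sort their endpoints, evaluate the function on each piece to the required accuracy, and take prefix minima to keep it non-increasing. One iteration takes time $\tilde O(1)$.

The contraction $(1-\gamma)\mathcal L$ has a fixed point $\phi^*$, with $\|\phi^*-\mathcal L\phi^*\|_\infty\le2\gamma R=1/(4R)$. After $k$ iterations,
$$\|\phi-\phi^*\|_\infty\le2R(1-\gamma)^k+\zeta/\gamma.$$
This is at most $1/(4R)$ for some $k=O(R^2\log R)$, and (2) follows.

*Defining the cover.* For $1\le t\le w_{ab}$, link $(a,t)$ with $(b,w_{ab}+1-t)$ and give the link the value
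$$x_{ab}(t)=e^{\,R-\phi_a(t)-\phi_b(w_{ab}+1-t)}.$$
The total value of the links at $(v,t)$ is $X_v(t)=e^{-\phi_v(t)}\bigl(e^{(\mathcal L\phi)_v(t)}-1\bigr)$. By (2),
$$e^{-1/R}-e^{-\phi_v(t)}\le X_v(t)\le e^{1/R}.\tag{3}$$
In particular,
$$\phi_a(t)+\phi_b(w_{ab}+1-t)\ge R-1\qquad(1\le t\le w_{ab}).\tag{4}$$

Let $q_v$ be the number of $t$ with $\phi_v(t)\ge R/3$. If $q_a+q_b<w_{ab}$, then both terms in (4) are below $R/3$ at $t=q_a+1$, which is impossible. So $q$ is a cover.

*Existence of $y^A$.* Apply Theorem 2.2 after subtracting $\max(0,q_a-\frac12)$ from each row $a$. Adding these amounts back, we get a matching $M$ and a real vector $z$ with
$$z_a\ge\max(0,q_a-\tfrac12),\qquad z_b\ge0,\qquad z_a+z_b\ge w_{ab}.$$
The last inequality is an equality on $M$, and exposed vertices are at their lower bounds.

Put $y^A_a=\lceil z_a\rceil$ and $y^A_b=\lfloor z_b\rfloor$. This is a cover, $M$ is tight for it, and $y^A\ge q$ on $A$. Its exposed positive vertices are rows with $z_a=q_a-\frac12$. Let $k$ be their number. We show that $k\le\eta\nu$.

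Put $t_a=\lfloor z_a\rfloor+1$ and $\alpha_a=\phi_a(t_a)$. The $k$ rows just mentioned have $t_a=q_a$, and hence $\alpha_a\ge R/3$. Let $B^+=\{b:z_b>0\}$. Every $b\in B^+$ has a partner $M(b)$, so $|B^+|\le\nu$. For all $a,b$,
$$w_{ab}+1-t_a=\lceil w_{ab}-z_a\rceil\le\lceil z_b\rceil,\tag{5}$$
with equality on $M$. Together with (4), this gives
$$R-\phi_b(\lceil z_b\rceil)\le\alpha_{M(b)}+1\qquad(b\in B^+).\tag{6}$$

Set $\phi_b(0)=R+\lambda$. This defines $x_{ab}(w_{ab}+1)$, which is at most $1/n$. Consider the non-negative differences
$$\Delta_a(t)=\phi_a(t)-\phi_a(t+1),\qquad \Delta_b(t')=\phi_b(t'-1)-\phi_b(t').$$
For $1\le t\le w_{ab}$ and $t'=w_{ab}+1-t$, the inequality $e^\xi\ge1+\xi$ gives
$$x_{ab}(t+1)-x_{ab}(t)\ge x_{ab}(t)\bigl(\Delta_a(t)-\Delta_b(t')\bigr).$$
Sum this over $t_a\le t\le w_{ab}$ and over all $a,b$. The left side telescopes to at most $|A||B|/n\le\nu$. By (5),
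$$\sum_{a\in A}\ \sum_{t\ge t_a}X_a(t)\Delta_a(t)\ \le\ \nu+\sum_{b\in B^+}\ \sum_{t'=1}^{\lceil z_b\rceil}X_b(t')\Delta_b(t').\tag{7}$$

Every inner sum on the left is non-negative. By (3), it is also at least
$$e^{-1/R}\alpha_a-\int_0^\infty e^{-\xi}\,d\xi\ \ge\ \alpha_a-3.$$
By (3) and (6), the inner sum on the right is at most
$$e^{1/R}\bigl(R+\lambda-\phi_b(\lceil z_b\rceil)\bigr)\ \le\ \alpha_{M(b)}+\lambda+5.$$
On the left of (7), keep only the partners of $B^+$ and the $k$ exposed rows. We obtain $k(R/3-3)\le(\lambda+9)\nu$, so $k\le\eta\nu$.

The construction of $q$ is symmetric in the two sides, so there is likewise a cover $y^B$ of defect at most $\eta\nu$ with $y^B\ge q$ on $B$.

Finally, make $q$ minimal by lowering first all columns and then all rows as far as possible. Lower the columns of $y^A$ as far as possible. Since $y^A\ge q$ on $A$ and $q$ is a cover, we then have $y^A\le q$ on $B$. Treat $y^B$ symmetrically. □

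A *probe* is a triple $(v,u,z)$, where $v$ and $u$ lie on opposite sides and $z$ is an integer. It is *open* under $r$ if
$$r_v\le z<w_{uv}-r_u.$$

**Lemma 3.6.** *Given fewer than $2^h$ probes, $h$ applications of Proposition 3.5 produce a vector $r$ under which no probe is open and for which $\operatorname{loss}_w(r)\le2h\eta\nu$.*

*Proof.* Start with $r=0$. At each step compute $q$ for $w-r$, and add to $r$ either the restriction of $q$ to $A$ or its restriction to $B$. By Lemma 3.4(b), with $y'=y^A$ or $y'=y^B$, either choice increases the loss by at most $2\eta\nu$.

Neither choice opens a probe. A probe open after both choices would satisfy
$$r_v+q_v\le z<w_{uv}-r_u-q_u\le r_v+q_v,$$
which is impossible. So one choice closes at least half of the open probes, and we take it. □

### 3.3. Destroying short walks

Fix integers $\ell\ge1$ and $Q\ge10$. In a *walk*, each step either follows an edge or stays at the current vertex. Let $N_{uv}(w)$ be the number of walks of $\ell$ steps from $u$ to $v$ in $H(w)$. Pairs $(u,v)$ are ordered and range over $V^2$.

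**Proposition 3.7.** *Suppose that $|A|,|B|\ge n/3$. In time $\tilde O(\ell+Q^2)$ we can find $r$, with $0\le r_v\le W$, such that:*

(a) $\operatorname{loss}_w(r)\le2n/Q$;

(b) *every vertex with $r_v=0$ is settled in $w-r$;*

(c) *if $N_{uv}(w)>0$ for all but at most $n^2/2000$ pairs, then either at least $0.9n$ vertices are settled in $w-r$, or $N_{uv}(w-r)<\frac34N_{uv}(w)$ for more than $n^2/2000$ pairs.*

We call this computation a *phase*. It guesses a cover from the weights along short walks, pulls the solution weakly towards the guess, and searches near the guess at all scales.

Let $\sigma_v=1$ on $A$ and $\sigma_v=-1$ on $B$. The *sum* of a walk receives $\sigma_vw_{uv}$ for each step along an edge from $u$ to $v$, and $0$ for each stay. Reversing a walk negates its sum.

Below we use a number of probes bounded in advance by a polynomial in $n$, $\ell$ and $\log(2W)$. Let $h$ be least such that $2^h$ exceeds this bound, and set
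$$\eta=\frac1{100(2h+1)(Q+1)},\qquad \delta=\frac1{20\ell},\qquad K=32\ell.$$

**Step 1: summarizing the walks.** For all $u,v$ and $0\le j\le\ell$, consider the distribution of the sum of a uniformly chosen walk of $j$ steps from $u$ to $v$, if there is such a walk. We compute a list $Z_j(u,v)$ of $20\ell^2$ such sums whose distribution function is within $\delta$ of the true one.

The distribution for $j+1$ steps is a mixture of translates of distributions for $j$ steps, with coefficients given by walk counts. We form the same mixture of the lists and replace it by $20\ell^2$ equally spaced quantiles. Each step adds at most $1/(20\ell^2)$ to the error, and the total time is $\tilde O(\ell)$.

Let $\mu_{uv}$ be a median element of $Z_\ell(u,v)$, or $0$ if there is no walk. We use two properties.

- (S1) An interval containing the sums of more than a $2\delta$ fraction of the $j$-step walks from $u$ to $v$ contains an element of $Z_j(u,v)$.
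- (S2) At least a $0.45$ fraction of the $\ell$-step walks from $u$ to $v$ have sum at most $\mu_{uv}$, and at least a $0.45$ fraction have sum at least $\mu_{uv}$.

By reversal, we may arrange that $\mu_{vu}=-\mu_{uv}$ and $\mu_{uu}=0$ while keeping (S2).

**Step 2: choosing a reference.** For a vertex $o$, let $\tau(o)$ be the least $\tau\ge0$ such that
$$|\mu_{ou}+\mu_{uv}-\mu_{ov}|\le\tau$$
for all but at most $0.015n^2$ pairs $(u,v)$. Choose $o$ minimizing $\tau(o)$.

Compute the cover $q$ of Proposition 3.5 for $w$ and $\eta$. Put $p_v=\mu_{ov}+\theta$ and $g_v=\sigma_vp_v$, where $\theta$ is a median element of the numbers $-q_b-\mu_{ob}$, $b\in B$. Then
$$g_b\le q_b\ \text{ for at least half of }B,\qquad g_b\ge q_b\ \text{ for at least half of }B.\tag{8}$$

**Step 3: pulling towards the reference.** Replace each vertex $v$ by $Q$ *regular* copies of *base* $0$ and one *special* copy of base $g_v^+=\max(0,g_v)$. In the new instance $\hat w$, the entry between a copy of $a$ and a copy of $b$ is $w_{ab}$ minus their two bases.

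**Step 4: searching.** The *centres* of $v$ are $0$ and all numbers $p_u+z$ with $u\in V$, $0\le j\le\ell$ and $z\in Z_j(u,v)$. In particular, $p_v$ is a centre of $v$. Let
$$\Gamma=\{i2^j:\ i,j\in\mathbb Z,\ |i|\le2K,\ 0\le j\le\log_2(5\ell W)\}.$$
Take all probes $(v,u,\sigma_vc+f)$, where $c$ is a centre of $v$ and $f\in\Gamma$. Place them on one fixed regular copy of each vertex. Apply Lemma 3.6 to $\hat w$, and let $\hat r$ be the result.

We now read off $r$. Given a vector on the copies, the *height* of a copy is its coordinate plus its base. The vector *represents* $Y\in\mathbb Z^V$ if the regular copies of each $v$ have height $Y_v$ and its special copy has height $\max(Y_v,g_v^+)$. The zero vector represents $0$.

Suppose that $\hat r$ represents $r$, and that $\hat y$ is minimal among the covers of $\hat w$ above $\hat r$. Let $\Theta_v$ be the maximum, over all $u$ on the other side and all copies of $u$, of $w_{uv}$ minus the height of that copy under $\hat y$. By minimality, the height of a copy of $v$ under $\hat y$ is the larger of $\Theta_v$ and its height under $\hat r$. So $\hat y$ represents the vector $Y_v=\max(r_v,\Theta_v)$, and
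$$r_v\le Y_v\le\max\Bigl(r_v,\ \max_u(w_{uv}-r_u)\Bigr).\tag{9}$$
Each step of Lemma 3.6 replaces one side of $\hat r$ by that side of such a minimal cover. By induction, the final $\hat r$ represents a vector $r$ with $0\le r_v\le W$. This is the output of the phase.

Write
$$w'=w-r,\qquad \pi_v=\sigma_vr_v,\qquad D_v=\pi_v-p_v=\sigma_v(r_v-g_v).$$

**Lemma 3.8.** *For every vertex $v$, every centre $c$ of $v$ and every $u$ on the other side, $w'_{uv}\le|\pi_v-c|/K$.*

*Proof.* Put $\xi=r_v-\sigma_vc$. Centres have absolute value at most $(3\ell+1)W$, so $|\xi|=|\pi_v-c|\le5\ell W$.

There is $f\in\Gamma$ with $\xi\le f\le\xi+|\xi|/K$. Indeed, take $f=\xi$ if $|\xi|\le2K$. Otherwise round $\xi$ up to a multiple of $2^j$, where $K2^j\le|\xi|<2K2^j$.

The probe with $z=\sigma_vc+f$ satisfies $z\ge r_v$ and is not open. Hence $w'_{uv}\le z-r_v=f-\xi\le|\xi|/K$. □

The centre $0$ gives part (b) of Proposition 3.7. The centre $p_v$ shows that $v$ is settled in $w'$ whenever $D_v=0$.

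*Proof of Proposition 3.7(a).* Put $E=2h\eta(Q+1)n$. By Lemma 3.6, there is a cover $\hat y\ge\hat r$ of defect at most $E$, and we may take it minimal above $\hat r$. It represents a cover $Y\ge r$ of $w$ satisfying (9).

Fix a tight matching attaining the defect of $\hat y$. A matched copy of $v$ has height at most $\Theta_v$, and therefore exactly $Y_v$. So the matching projects to a multiset of pairs tight for $Y$. Let $x(v)$ be the number of matched copies of $v$. We have the following.

- (M1) Always $x(v)\le Q+1$. If $Y_v<g_v$, the special copy is exposed, so $x(v)\le Q$.
- (M2) With at most $E$ exceptions in total, the regular copies of vertices with $Y_v>0$ and the special copies of vertices with $Y_v>g_v^+$ are matched.

Dividing by $Q+1$ gives a fractional matching on the tight pairs of $Y$. Its total shortfall at positive vertices is at most $(n+E)/(Q+1)\le2n/Q$. The bipartite matching polytope is integral, so $\operatorname{def}_w(Y)\le2n/Q$. □

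The special copies prevent almost all vertices from moving away from the reference in the same direction.

**Lemma 3.9.** *At most $14n/15$ vertices have $D_v>0$, and at most $14n/15$ have $D_v<0$.*

*Proof.* Fix a sign. Let $G$ be the set of vertices whose $D_v$ has this sign, and put $k=n-|G|$. Let $P$ be the side on which $\sigma$ has this sign, and let $P'$ be the other side. Keep $Y$, $x$ and $E$ as above.

By (9) and Lemma 3.8, $r_v\le Y_v\le r_v+|D_v|/K$. Hence
$$Y_v>g_v\ \text{ on }G\cap P,\qquad Y_v<g_v\ \text{ on }G\cap P'.\tag{10}$$

Let $y=y^{P'}$ be the cover given by Proposition 3.5 in Step 2. Thus $y\ge q$ on $P'$, $y\le q$ on $P$, and $y$ has defect at most $\eta n$. Define
$$S=\{v\in P:Y_v>y_v\},\qquad S'=\{v\in P':Y_v<y_v\}.$$

A pair tight for $Y$ with one end in $S$ has its other end in $S'$, so $x(S)\le x(S')$. By (10), (M1) and (M2),
$$(Q+1)|S|-|S\setminus G|-E\ \le\ x(S)\ \le\ x(S')\ \le\ (Q+1)|S'|-|S'\cap G|.\tag{11}$$
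Similarly, a pair tight for $y$ with one end in $S'$ has its other end in $S$. As $y$ is positive on $S'$, we get $|S'|\le|S|+\eta n$. Substituting in (11),
$$|S'|\le k+E+(Q+1)\eta n=k+n/100.$$
Inequality (11) also gives $Q|S|\le(Q+1)|S'|+E$. Since $Q\ge10$, both $S$ and $S'$ have at most $1.1k+0.012n$ elements.

If $B=P'$, every $b\in B\cap G$ with $g_b\le q_b$ belongs to $S'$. If $B=P$, every $b\in B\cap G$ with $g_b\ge q_b$ belongs to $S$. In either case (8) gives
$$n/6-k\le|B|/2-k\le1.1k+0.012n,$$
and so $k\ge n/15$. □

Call a pair *intact* if $N_{uv}(w)>0$ and $N_{uv}(w')\ge\frac34N_{uv}(w)$.

**Lemma 3.10.** *For every intact pair,*
$$|\mu_{uv}-(\pi_v-\pi_u)|\le\tfrac1{16}\min(|D_u|,|D_v|).$$

*Proof.* By symmetry it suffices to prove the bound with $D=|D_u|$. Call a walk from $u$ *narrow* if all its edges $e$ satisfy $0\le w'_e\le2D/K$.

A step along an edge $e$ from $v_1$ to $v_2$ contributes $\pi_{v_2}-\pi_{v_1}+\sigma_{v_2}w'_e$ to the sum. So a narrow walk of at most $\ell$ steps from $u$ to a vertex $t$ has sum within $2\ell D/K=D/16$ of $\pi_t-\pi_u$.

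Call $(t,j)$ *heavy* if more than a $2\delta$ fraction of the $j$-step walks from $u$ to $t$ in $H(w)$ are narrow. In that case, by (S1), the vertex $t$ has a centre within $D+D/16\le2D$ of $\pi_t$. By Lemma 3.8, all entries of $w'$ at $t$ are at most $2D/K$.

Consider a walk of $\ell$ steps from $u$ to $v$ in $H(w')$ that is not narrow. Its longest narrow prefix has some length $j<\ell$ and ends at a vertex $t$ such that $(t,j)$ is not heavy. For fixed $j$, summing over $t$ shows that there are at most $2\delta N_{uv}(w)$ such walks.

The narrow walks therefore form at least a fraction $\frac34-2\delta\ell=0.65$ of the $\ell$-step walks from $u$ to $v$ in $H(w)$. By (S2), one of them has sum at most $\mu_{uv}$, and one has sum at least $\mu_{uv}$. □

*Proof of Proposition 3.7(c).* Suppose that the second alternative fails. Then all but at most $0.001n^2$ pairs are intact. Let $d\ge0$ be least such that at least $0.9n$ vertices have $|D_v|\le d$, and call these vertices *low*. It suffices to show that $d=0$.

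At most $0.01n^2$ pairs have no low end. By Lemma 3.10,
$$|\mu_{uv}-(\pi_v-\pi_u)|\le d/16\tag{12}$$
for all but at most $0.011n^2$ pairs.

By averaging, some low vertex $o'$ is intact with all but at most $0.002n$ vertices, and (12) holds for those intact pairs. Thus
$$|\mu_{o'u}+\mu_{uv}-\mu_{o'v}|\le3d/16$$
for all but at most $0.015n^2$ pairs. It follows that $\tau(o)\le\tau(o')\le3d/16$.

Combining this with (12), we get $|D_u-D_v|\le d/4$ for all but at most $0.026n^2$ pairs. Hence the values $D_v$ of at least $0.974n$ vertices lie in one interval of length $d/2$.

If $d>0$, more than $0.1n$ vertices have $|D_v|\ge d$, so the interval contains such a value. Then at least $0.974n$ values are non-zero and have the same sign, contrary to Lemma 3.9. □

A phase uses Proposition 3.5 exactly $h+1$ times, with $1/\eta=\tilde O(Q)$. This gives the stated time bound and completes the proof of Proposition 3.7.

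### 3.4. Proof of Theorem 3.3

Let $n_0$ be the initial number of vertices, and set
$$\Lambda=\lceil4000\ln n_0\rceil+1,\qquad \kappa=\lceil8\Lambda/\varepsilon\rceil,\qquad \ell=2\kappa(\lceil\log_2n_0\rceil+1).$$
The parameter $Q$ is fixed below. On a non-empty subinstance with $n$ vertices we proceed as follows.

1. If one side has fewer than $n/3$ vertices, *abandon* the subinstance and stop.
2. Apply Lemma 2.5 to $H(w)$. If it returns a partition, discard $X$, recurse on $V_1$ and $V_2$ in parallel, and stop.
3. Otherwise run a phase and replace $w$ by $w-r$. Let $S\subseteq S'$ be the sets of settled vertices before and after the phase.
4. If $|S|\ge n/2$ and $|S'\setminus S|\le n/\kappa$, discard $S'\setminus S$, declare $S$ *finished*, recurse on $V\setminus S'$, and stop. Otherwise return to 2.

In item 4 the discarded set is again a separator. Indeed, if $v\in S$ and $w_{uv}-r_u-r_v\ge0$, then $r_u=0$, so $u\in S'$ by Proposition 3.7(b). Every recursive call has at most $(1-1/4000)n$ vertices, so there are at most $\Lambda$ levels.

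*Number of phases.* When a phase is run, Lemma 2.5(b) guarantees the hypothesis of Proposition 3.7(c). The quantity
$$\Phi=\sum_{u,v}\ln(1+N_{uv}(w))\le n^2(\ell+1)\ln n$$
never increases. A phase that ends with fewer than $0.9n$ settled vertices lowers it by at least $(n^2/2000)\ln(8/7)$. Once $0.9n$ vertices are settled, every further phase except the last settles more than $n/\kappa$ new ones. Each call therefore runs at most $F=O(\ell\log n_0)$ phases, where $F$ does not depend on $Q$.

Set $Q=\lceil24\Lambda F/\varepsilon\rceil=\tilde O(\varepsilon^{-2})$. The total time is
$$\tilde O\bigl(\Lambda F(\ell+Q^2)\bigr)=\tilde O(\varepsilon^{-5}).$$

*The cover.* Give each finished vertex the sum of the reductions made at it, and give every other vertex the initial value of $W$. Two vertices in the same finished set have reduced entry at most $0$. Two vertices in different finished sets had a negative entry when they were separated, and entries only decrease. So we have a cover of the original instance.

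*Exposed vertices.* Consider the sum of the gaps of all current subinstances, including the finished and abandoned ones. Initially it is $0$, since a square non-negative matrix has a perfect matching of maximum weight and an integral optimal dual solution.

A phase on $n$ vertices increases this sum by at most $4n/Q$, by Lemma 3.4(a) and Proposition 3.7(a). Discarding a separator $X$ increases it by at most $|X|$, because tight pairs belong to $H(w)$. Its final value is therefore at most
$$\Sigma=\Lambda n_0(4F/Q+1/\kappa).$$

An abandoned subinstance has gap at least $\bigl||A|-|B|\bigr|$, which exceeds a third of its size. In a finished subinstance all entries are at most $0$. A matching attaining its gap thus uses only zero entries, and is tight for our cover. Taking these matchings together exposes at most
$$3\Sigma+\Lambda n_0/\kappa=\Lambda n_0(12F/Q+4/\kappa)\le\varepsilon n_0$$
vertices. Theorem 2.3 finds a tight matching at least as large. □

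### 3.5. The general case

We now prove Theorem 3.1. Assume that $|A|=\nu\ge1$. Apply Lemma 3.6 with all probes $(v,u,0)$ and with $\eta=\varepsilon/(4h)$. We obtain $r$ such that $\operatorname{loss}_w(r)\le\varepsilon\nu/2$ and every vertex with $r_v=0$ is settled in $w-r$.

Let $B'=\{b\in B:r_b>0\}$. A matching covers at most $\nu$ columns, so the bound on the loss gives $|B'|\le2\nu$. Form a square matrix of order $2\nu$ with entries $\max(0,w_{ab}-r_a-r_b)$ on $A\times B'$ and zeros elsewhere. Theorem 3.3, with accuracy $\varepsilon/16$, gives a cover and a tight matching exposing at most $\varepsilon\nu/4$ vertices.

Restrict this cover to $A\cup B'$ and extend it by $0$ on the settled set $B\setminus B'$. The result is a cover $y'$ of $w-r$. In the square matrix, both ends of a tight pair with entry $0$ have value $0$, and the other tight pairs are tight in $w-r$. Hence $\operatorname{def}_{w-r}(y')\le\varepsilon\nu/4$.

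By Lemma 3.4(b), the cover $r+y'$ has defect at most $\varepsilon\nu$. A matching attaining it is found as in Section 2. □

## 4. Applications

In this section $n$ is the number of job types and $m$ is the number of machines. There are $n_j$ jobs of type $j$, and $N=\sum_jn_j$. Machine $i$ becomes available at time $r_i$ and accepts at most $c_i$ jobs, where $\sum_ic_i\ge N$. The weights and times are arbitrary non-negative rationals written in binary. We minimize total weighted completion time, using the classical reduction to an assignment of jobs to positions [9, 11].

### Weighted model with identical processing requirements

Every job takes time $1/s_i$ on machine $i$, and type $j$ has weight $w_{ij}$ there. Let *slot* $(i,t)$ be the $t$-th position on machine $i$. A job of type $j$ in this slot costs
$$\operatorname{cost}(i,t,j)=w_{ij}(r_i+t/s_i).$$

### Unweighted model with variable processing requirements

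Type $j$ takes time $p_{ij}$ on machine $i$, and every job has weight $v_i$ there. Now let slot $(i,t)$ be the $t$-th position from the end. A job in this slot delays $t$ completions, including its own, so
$$\operatorname{cost}(i,t,j)=v_i(r_i+t\,p_{ij}).$$

### 4.1. Scheduling results

In both models the cost is affine and non-decreasing in $t$. Closing the gaps in an assignment of jobs to slots does not increase its cost, so a minimum cost assignment gives an optimal schedule.

We keep the slots with $t\le\min(c_i,2N)$, and let $C$ be the largest cost among them. After clearing denominators, we use the positive integer weights $\omega=C+1-\operatorname{cost}$. A maximum weight matching of jobs to slots covers all jobs and minimizes the cost. Corollary 3.2 now gives the following.

**Theorem 4.1.** *In either model, an optimal schedule of $N$ jobs can be found in time $\tilde O(N^{5/6})$, with a number of processors polynomial in $N$ and the input length.*

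For multiplicities written in binary, we obtain a processor bound polynomial in the input length by allowing the multiplicities to change.

**Theorem 4.2.** *In either model, given $0<\varepsilon\le1$, we can find multiplicities $n'_j\ge0$ with*
$$\sum_j|n'_j-n_j|\le\varepsilon N,$$
*together with an optimal schedule for these multiplicities and the original machines, capacities, weights and times. The time is $\tilde O(\varepsilon^{-5})$, and the number of processors is polynomial in the input length and $1/\varepsilon$. In particular, for fixed $\varepsilon$ this is an NC algorithm.*

*Proof.* Let $b=\max(1,\lfloor\varepsilon N/(10mn)\rfloor)$. Divide the jobs of each type into *batches* of size $b$, and the slots of each machine into *blocks* of $b$ consecutive slots, ignoring remainders. There are polynomially many batches and blocks, and at least $N/b-mn$ of each. Give a batch and a block the weight $\omega$ of that type in the first slot of the block.

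Apply Theorem 3.1 with accuracy $\varepsilon/4$. We get a cover $y$ and a tight matching $M$ with $k\le\varepsilon N/(4b)$ exposed positive vertices. As all weights are positive, $y$ is positive on all batches or on all blocks. Therefore
$$|M|\ge N/b-mn-k.$$

For each type $j$ having a batch, let $u_j$ be the least value of $y$ on its batches. Give slot $(i,t)$ the following *options*: take such a type $j$, with value $\omega(i,t,j)-u_j$, or stay empty, with value $0$. If every slot takes a best option, the resulting assignment has minimum cost among all assignments with the same multiplicities, since the terms $u_j$ have the same total in all of them.

Label each matched block by the type of its partner. Label each exposed block on which $y$ vanishes by the empty option. At most $k$ blocks remain unlabelled. By the cover inequalities and tightness, each label is a best option for the first slot of its block.

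The values are affine in $t$, so the slots of a machine for which a given option is best form an interval. For each machine and option, at most one block with that label is not contained in this interval. Remove the labels of these blocks. Fill the labelled blocks according to their labels, and give all other slots any best option. This can be done on the intervals, without listing individual slots. Let $n'_j$ be the resulting multiplicities.

The labelled blocks hold at most $n_j$ jobs of each type $j$, and at least $b(|M|-mn)\ge N-b(k+2mn)$ jobs in total. The other slots number at most $b(k+m(n+1)+m)\le b(k+3mn)$. If $b>1$, it follows that
$$\sum_j|n'_j-n_j|\le b(2k+5mn)\le\varepsilon N.$$
If $b=1$, there are no remainders and no labels are removed, so the bound is $2k\le\varepsilon N$.

Finally, $\sum_jn'_j\le2N$, so no schedule for the new multiplicities needs a slot beyond those we kept. □

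The original multiplicities can be restored at a small additive cost.

**Corollary 4.3.** *Within the bounds of Theorem 4.2, we can find a schedule for the original multiplicities of cost at most $\mathrm{OPT}+\varepsilon NC$.*

*Proof.* Let $d^+=\sum_j\max(0,n'_j-n_j)$ and $d^-=\sum_j\max(0,n_j-n'_j)$. Removing surplus jobs and putting missing ones in free slots shows that the optimum for $n'$ is at most $\mathrm{OPT}+d^+C$. The same operation in the other direction, carried out with prefix sums, adds at most $d^-C$ to the computed schedule. □

If all weights, release times and processing times are bounded by constants, then $C=O(N)$ in the original units. If also $\mathrm{OPT}=\Omega(N^2)$, Corollary 4.3 is an NC approximation scheme. These are the dense instances considered in [18].

## Open questions

The main remaining question is whether the assignment problem with binary weights is in NC. A version of Theorem 3.1 with time polylogarithmic in $1/\varepsilon$ would show that it is. More modestly, performing Proposition 3.5 in time $\tilde O(1/\eta)$ would lower our exponent from $5/6$ to $3/4$. It would also be interesting to reduce the number of processors, and to obtain a sublinear bound for binary weights in non-bipartite graphs.
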